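\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Split}{\mathrm{Split}}

\title{\textbf{Optimal bounds on the number of queries per leaf in tree inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how often a single leaf must be queried when a weighted tree is inferred from the distances between its $n$ leaves.
Hein's algorithm can use one leaf $n-2$ times.
It is shown that $O(k\log_k n)$ queries per leaf suffice deterministically for trees of degree $k$, which is optimal.
The optimum is then found for every individual tree shape.
For bounded degree it is $\Theta(f+\log n/\log\log n)$, where $f$ is Hein's complexity of the shape; for unbounded degree, $f$ must be replaced by a constrained variant.
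One randomized algorithm attains the optimum on all shapes, and no deterministic algorithm does.
\end{abstract}

\section{Introduction}
In tree inference, a hidden weighted tree must be recovered by querying distances between its leaves.
The cost is normally taken to be the total number of queries.
Gardiner, Andrew, Gan, Honorio and Umboh~\cite{gardiner} showed that Hein's insertion algorithm~\cite{hein} has the optimal total, $O(nk\log_k n)$, on trees with $n$ leaves and degree at most $k$.
Their analysis rests on Hein's \emph{complexity} $f(T)$, a generalized Strahler number that bounds the cost of inserting one leaf.
On the unbalanced trees that they call beanstalks, it can be as small as a constant.

One reason given in~\cite{gardiner} for counting queries is that each may be a physical experiment.
An experiment consumes material from two specimens, but $f(T)$ accounts only for the one being inserted.
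The leaf with which it is compared may be used again and again.
This paper therefore studies the \emph{load}, the largest number of queries involving any one leaf.
Can the load be made as small as Hein's cost per insertion?

In the worst case it can.
Theorem~\ref{thm:det} gives a deterministic algorithm with load $O(k\log_k n)$, so the optimal total can be spread evenly over the leaves, up to a constant factor.
For an individual shape $T$ it need not.
Theorems~\ref{thm:rand} and~\ref{thm:lower} show that the optimal expected load on trees of shape $T$ is
\begin{equation}\label{eq:main}
\Theta\Bigl(\lambda(T)+\frac{\log n}{\log\log n}\Bigr),
\end{equation}
with absolute constants.
Here $\lambda$ is Hein's complexity with one extra constraint, which stops a small subtree from being tested ahead of much larger siblings.
The upper bound is attained by an algorithm that knows nothing about $T$, while the lower bound holds even for algorithms designed for $T$.
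For bounded degree, $\lambda$ can be replaced by $f$, and Hein's total of $O(nf(T))$ queries can be kept at the same time.
For unbounded degree, replacing $\lambda$ by $f$ makes~\eqref{eq:main} false.

Load was introduced for comparison problems by Afshani et al.~\cite{fragile}, under the name \emph{fragile complexity}.
They showed that finding a minimum has load $\lceil\log_2 n\rceil$ deterministically and $\Theta(\log n/\log\log n)$ per element in expectation.
The second term of~\eqref{eq:main} is the counterpart of that result.
No sublinear bound on the load appears to have been published for tree inference.
The algorithm closest to those below is that of Devroye, Lugosi and Zwiernik~\cite{dlz}, which has an optimal expected total but queries its first pivot against every other leaf.

Lower bounds of $\Omega(nk\log_k n)$ on the total are due to King, Zhang and Zhou~\cite{king} for deterministic algorithms, and to Bastide and Groenland~\cite{bg} for randomized ones when $n$ is large compared with $k$.
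These bound the load on the worst shapes.
No bound on the total can give~\eqref{eq:main}, since a caterpillar is inferred with $O(n)$ queries.

\section{Preliminaries}
\subsection{Problem definition}
The hidden tree $T^*$ is unrooted, has positive edge weights and no nodes of degree~2, and has a set $Z$ of $n$ labelled leaves.
Its \emph{shape} $T$ is obtained by forgetting the weights and labels.
A \emph{query} $xy$ returns the distance $d(x,y)$ between two leaves.
The task is to find $T^*$ with its weights, which is equivalent to finding all leaf distances~\cite{buneman}.
Queries are never repeated, and computation is free.

A deterministic algorithm is \emph{correct for degree $k$} if it succeeds on every tree of maximum degree at most $k$, where $k\ge3$.
A randomized algorithm is a distribution over correct deterministic ones, so it never errs.
The \emph{load of a leaf} is the number of queries containing it, and the \emph{load} of a run is the maximum over the leaves.

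For a shape $T$ of maximum degree $k$, consider an algorithm's worst expected load over all weightings and labellings of $T$.
Let $R(T)$ be the infimum of this over all randomized algorithms that are correct for degree $k$.
This is the quantity in~\eqref{eq:main}.

Logarithms are to base 2 unless marked, and $\ell=\lceil\log n/\log\log n\rceil$.
As the results are up to constant factors, $n$ is assumed to exceed a large absolute constant.
In particular,
\begin{equation}\label{eq:ell}
\Delta\ge\ell\quad\Longrightarrow\quad \Delta\ge3,\qquad \Delta^2\ge3\ln n,\qquad \log_\Delta n\le2\ell .
\end{equation}

\subsection{Anchor calculations}\label{sec:anchor}
Suppose that $T^*$ is rooted at an internal node $r$, and regard its edges as line segments.
The \emph{depth} of a point $p$ is $h(p)=d(r,p)$, and $p\wedge p'$ is the lowest common ancestor of $p$ and $p'$.
Every point counts as being below itself.
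For a set $X$ of leaves, $X_v$ denotes the members of $X$ below $v$, and $N(v)=|Z_v|$.

Lemma~\ref{lem:root} will supply the depths of all leaves.
After that, one query gives $h(z\wedge y)=(h(z)+h(y)-d(z,y))/2$, and no query is needed if $y=z$.
Moreover,
\begin{equation}\label{eq:anchor}
h(z\wedge t)=\min\{h(z\wedge y),h(t)\}\qquad\text{for every leaf $y$ below $t$.}
\end{equation}
The freedom to choose $y$ in~\eqref{eq:anchor} is what allows the load to be shared.

To \emph{solve} a set $X$ of leaves is to find all distances within it.
This determines the tree $T[X]$ formed by the paths from $r$ to the members of $X$.
A \emph{skeleton} $K$ is a nonempty union of paths from $r$ to nodes.
The \emph{anchor} of a leaf is its deepest ancestor in $K$, and a \emph{bucket} consists of the members of $X$ with a given anchor.

If $x$ and $y$ have different anchors $p$ and $p'$, then $x\wedge y$ lies in $K$, and so $x\wedge y=p\wedge p'$.
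Hence $X$ is solved once $K$ and the anchors are known and each bucket is solved.

\subsection{The load of Hein's algorithm}
Hein's algorithm takes the leaves in the order given, and determines the tree spanned by the first $i$ of them before querying any later one.
To place a new leaf below a node, it tests the child subtrees in turn, using one old leaf from each.
The following observation shows that some of these queries are forced.

\begin{lemma}\label{lem:cherry}
If two leaves $a$ and $b$ have a common neighbour, then every correct algorithm queries $ab$.
\end{lemma}
\begin{proof}
Let $v$ be the neighbour.
Join a new node $v'$ to $v$ by an edge of small weight $\varepsilon$, move $a$ and $b$ to $v'$, and shorten their edges by $\varepsilon$.
Suppress $v$ if it now has degree~2.
The maximum degree does not increase, and $d(a,b)$ is the only leaf distance that changes.
\end{proof}

Let $a_1,\dots,a_n$ be the leaves of a caterpillar in order along its spine, and present them as $a_1,a_n,a_{n-1},\dots,a_2$.
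From the third onwards, each leaf shares a neighbour with $a_1$ in the tree spanned so far.
Thus $a_1$ has load at least $n-2$, for Hein's algorithm or any other that inserts leaves in the order given.

\subsection{Complexity}
\subsubsection{Rooted trees}
An \emph{ordering} of a rooted tree lists the children of each node $v$ as $v_1,\dots,v_q$.
A step from $v$ to $v_i$ costs $i-1$, and the \emph{cost} of the ordering is the largest total cost of a downward path.
Hein's complexity $f$ is the least cost of an ordering.
It is attained by listing children by non-increasing complexity, which gives the recursion $f(v)=\max_i(f(v_i)+i-1)$ of~\cite{hein,gardiner}.

When children are tested in order, the leaves below $v_i$ must absorb a query from every leaf below a later sibling.
This motivates the following constraint.

\begin{definition}[Loaded complexity]
An ordering is \emph{$\Delta$-admissible} if
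\[
\sum_{j>i}N(v_j)\le\Delta\,N(v_i)\qquad\text{for every node $v$ and every child $v_i$ of $v$.}
\]
The \emph{loaded complexity} $\lambda$ is the least positive integer $\Delta$ for which there is a $\Delta$-admissible ordering of cost at most $\Delta$.
\end{definition}

Note that $f\le\lambda\le n-1$, and that no node has more than $\lambda+1$ children.

\subsubsection{Unrooted trees}
For an unrooted shape, let $f(T)$ and $\lambda(T)$ be the maxima over all choices of an internal node as root.
Moving the root changes $f$ by at most~1.
To see this, make each former parent on the path between the two roots a first child; a downward path then pays at most one extra unit, where it leaves that path.
Consequently $f(T)$ differs from the unrooted complexity of~\cite{hein,gardiner} by at most an additive constant.

\subsubsection{Asymptotic bounds}
\begin{lemma}\label{lem:compare}
If $T$ has maximum degree at most $k$, then $f(T)\le\lambda(T)\le f(T)+2k\ell$.
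\end{lemma}
\begin{proof}
Fix a root and an ordering of least cost, and let $\Delta\ge f(T)+2k\ell$.
Call a child $u$ of $v$ \emph{small} if $N(u)<N(v)/\Delta$.
At each node, move the small children to the end, in non-increasing order of $N$.

The siblings after $u$ have at most $N(v)\le\Delta N(u)$ leaves if $u$ is not small, and at most $kN(u)$ if it is.
So the new ordering is $\Delta$-admissible.
Only steps to small children can have become more expensive.
A path has at most $\log_\Delta n\le2\ell$ of them, so the cost is at most $f(T)+2k\ell\le\Delta$.
\end{proof}

\section{Upper bounds on the load}
This section first finds a root with constant load.
It then gives the deterministic algorithm, which is in turn used by the randomized algorithm to solve small buckets.

\subsection{Existing techniques}
The first tool is a standard expander.
Such graphs have been used in the same way, to find many members of a large class, in parallel equivalence class sorting~\cite{dgj}.

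\begin{lemma}\label{lem:expander}
For all positive integers $m$ and $s$, there is a graph $G(m,s)$ with $m$ vertices and maximum degree at most $4s^2$ in which
\begin{enumerate}
\item any two disjoint sets of at least $m/s$ vertices are joined by an edge, and
\item any set of at least $3m/s$ vertices induces a component with at least $m/s$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $2s^2$ independent uniform permutations $\pi$, join each $x$ to each $\pi(x)$, and discard loops.
For sets $U,W$ as in part~1, $\Pr[\pi(U)\cap W=\emptyset]\le(1-1/s)^{m/s}\le e^{-m/s^2}$.
Part~1 therefore fails with probability at most $3^me^{-2m}<1$.
If part~2 failed for some set, a union of its components would have size in $[m/s,2m/s)$.
That union and the rest of the set would violate part~1.
\end{proof}

The second tool is the move-to-front rule~\cite{st}, with each representative retired as soon as it is matched.

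\begin{lemma}\label{lem:mtf}
The classes of an equivalence relation can be found by pairwise tests so that, if there are $q$ classes, each element takes part in at most $2q$ tests.
\end{lemma}
\begin{proof}
Keep a list with one representative of each class seen so far.
Test each new element against the list from the front, stopping at a match.
Delete the match, if any, and put the new element at the front.
An element takes part in at most $q$ tests on arrival.
It never moves forward, and each later test either deletes it or moves it back one place.
\end{proof}

\subsection{Finding a root}
Querying one leaf against all the others would give a root, but at load $n-1$.
Instead, the algorithm finds a node through which many known paths pass.

\begin{lemma}\label{lem:root}
There is a deterministic algorithm with load $O(1)$ that, on any tree, finds $d(r,z)$ for every leaf $z$, where $r$ is some internal node.
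\end{lemma}
\begin{proof}
Place $G(n,6)$ on the leaves and let $E$ be its edge set.
Each leaf is in at most 144 pairs of $E$, so $|E|\le72n$.
For $e\in E$, let $P_e$ be the path of $T^*$ joining the two leaves of $e$.

Some internal node $c$ has at most $n/2$ leaves in each of its branches.
These branches can be grouped into two parts, each with at least $n/3$ leaves.
By Lemma~\ref{lem:expander}(1), a maximal matching in $E$ between the parts leaves fewer than $n/6$ members of one part unmatched.
Thus at least $n/6\ge|E|/432$ of the paths $P_e$ contain $c$.

Now place $H=G(|E|,1296)$ on the set $E$.
Query every $e\in E$, and for every edge $ee'$ of $H$ query all pairs within $e\cup e'$.
This has load $O(1)$.
The answers determine the tree spanned by $e\cup e'$, and hence which points of $P_e$ lie on $P_{e'}$, and where.
If $F\subseteq E$ is connected in $H$, then following a spanning tree of $F$ determines $I_F=\bigcap_{e\in F}P_e$, together with its position on each of these paths.

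By Lemma~\ref{lem:expander}(2), applied to the paths through $c$, some connected $F$ has $I_F\neq\emptyset$ and $|F|\ge|E|/1296\ge n/7776$.
The algorithm chooses any such $F$, and lets $r$ be an end of $I_F$.
This is a node of $T^*$, and it is not a leaf because $|F|>144$.

For each $xy\in F$, the distances $d(r,x)$ and $d(r,y)$ are now known.
For any leaf $z$,
\[
d(r,z)=\max\{d(z,x)-d(r,x),\;d(z,y)-d(r,y)\},
\]
since both terms are at most $d(r,z)$, and $r$ lies on the path from $z$ to at least one of $x$ and $y$.
Apply this to every $z$, using each pair of $F$ at most 7776 times.
\end{proof}

\subsection{Results for trees of degree $k$}
The recursion below has the same outline as that of~\cite{dlz}: build a skeleton, and recurse on subtrees that are smaller by a factor of $\sqrt k$.
The difference is that each pivot leaf is replaced by a large set of interchangeable leaves, found deterministically.

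\begin{lemma}\label{lem:split}
Suppose the depths of the leaves are known, and let $k\ge3$.
There is a deterministic procedure $\Split_k$ that solves any set $X$ of $m$ leaves.
If no node has more than $k$ children, then it has load $O(k+k\log_k m)$ and makes $O(kf(T)m)$ queries.
\end{lemma}
\begin{proof}
Let $m\ge2$ and $s=6\lceil\sqrt k\rceil$.
Place $G=G(m,s)$ on $X$ and query its edges.
For a real number $\theta$, let $G_\theta$ keep only the edges $xy$ with $h(x\wedge y)\ge\theta$.
A \emph{cluster} is a component of some $G_\theta$.
The clusters are known, and any two are nested or disjoint.
For every node $v$, the components of $G[X_v]$ are components of $G_{h(v)}$, and so are clusters.

Let $Q_1,\dots,Q_t$ be the minimal members of the family of clusters with at least $m/s$ leaves.
They are disjoint, so $t\le s$.
Let $u_j$ be the lowest common ancestor of $Q_j$, and let $K$ be the union of the paths from $r$ to the $u_j$.
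If $|X_v|\ge3m/s$, then $X_v$ contains some $Q_j$ by Lemma~\ref{lem:expander}(2), and so $v\in K$.
In particular $t\ge1$, and
\begin{equation}\label{eq:shrink}
|X_v|<3m/s\le m/(2\sqrt k)\qquad\text{for every node } v\notin K .
\end{equation}

The depth $h(u_j)$ is known: either $Q_j$ is a single leaf, or $h(u_j)$ is the least value of $h(x\wedge y)$ over the edges of the connected graph $G[Q_j]$.
For each $j$, query every $z\in X$ against one member of $Q_j$, using each member at most $s$ times.
By~\eqref{eq:anchor}, this gives all the values $h(z\wedge u_j)$.
These determine $K$, since $h(u_i\wedge u_j)=\min\{h(u_i),h(y\wedge u_j)\}$ for $y\in Q_i$.
They also determine the anchor of $z$, which is the deepest of the points $z\wedge u_j$.

A bucket whose anchor is a leaf is a singleton.
Any other bucket, with anchor $p$, is the union of the sets $X_c$ over the children $c\notin K$ of $p$.
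Two of its members $x,y$ lie in the same $X_c$ exactly when $h(x\wedge y)>h(p)$, and otherwise $x\wedge y=p$.
Find these sets by Lemma~\ref{lem:mtf} and solve them recursively.
By Section~\ref{sec:anchor}, this solves $X$.

If no node has more than $k$ children, one call has load at most $4s^2+2s+2k=O(k)$.
By~\eqref{eq:shrink}, a leaf takes part in at most $1+2\log_k m$ calls, which gives the bound on the load.

To count queries, fix an ordering of $T^*$ of cost at most $f(T)$.
A call partitions its set into \emph{parts}, namely the sets $X_c$ and the buckets anchored at leaves, each containing at most half of the set.
Charge a leaf if the path from the lowest common ancestor of the whole set to that of its part has positive cost.
The lowest common ancestors of the parts are pairwise incomparable, so at most one is reached at cost zero.
Hence at least half of the leaves in each call are charged.
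A leaf is charged at most $f(T)$ times, so the sizes of all calls sum to at most $2f(T)m$.
\end{proof}

Lemmas~\ref{lem:root} and~\ref{lem:split} together give the first main result.

\begin{theorem}\label{thm:det}
For $3\le k\le n$, there is a deterministic algorithm that infers every tree with $n$ leaves and maximum degree at most $k$ with load $O(k\log_k n)$.
\end{theorem}

\subsection{Tighter results for individual shapes}
\begin{theorem}\label{thm:rand}
There is a randomized algorithm, correct on all trees and given only the leaves, whose load on any tree of shape $T$ is $O(\lambda(T)+\ell)$, both in expectation and with probability at least $1-1/n$.
\end{theorem}

After finding a root, the algorithm makes \emph{attempts}, each with an integer parameter $\Delta\ge\ell$ that is a guess at the load.
An attempt uses each of a sequence of random samples to locate the next, as in geometric random sampling~\cite{cs}.
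The sample also predicts how many queries each part of the tree will receive, so that leaves can be reserved for them in advance.

Let $J=\lceil\log n\rceil$.
Each leaf independently joins at most one of the batches $B_1,\dots,B_J$, joining $B_j$ with probability $2^{-j}$.
Let $B_0=Z$.
The attempt solves $B_J$ by $\Split_{\Delta+1}$.
Then, for $j=J,\dots,1$, it runs a \emph{stage} in which the solved set $A=B_j$ is used to solve $B=B_{j-1}$.

In a stage, let $\alpha(v)=|A_v|$.
Let the skeleton $K$ consist of $r$ and the paths from $r$ to all nodes with $\alpha(v)\ge\Delta^3$.
It can be read from $T[A]$, although nodes at which $T[A]$ does not branch are invisible.
Accordingly, $K$ is treated as a rooted tree whose \emph{vertices} are $r$ and the branch points of $T[A]$ in $K$, and whose \emph{links} are the paths between consecutive vertices.

If $v_i$ is a child vertex of $v$, let $c_i$ be the child of $v$ in $T^*$ that lies on the link $vv_i$.
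Then $\alpha(c_i)=\alpha(v_i)$, and the $c_i$ are precisely the children of $v$ in $T^*$ with $\alpha\ge\Delta^3$.
The stage is as follows.

\begin{enumerate}
\item \emph{Order.}
Find an ordering of $K$ of cost at most $\Delta$ such that $\sum_{j>i}\alpha(v_j)\le16\Delta\,\alpha(v_i)$ for all $v$ and $i$.

\item \emph{Cut into segments.}
Consider the links from the top down.
A link $vv_i$ that is not yet in a segment starts a new segment $\tau$, with \emph{top} $v$, \emph{index} $i$ and \emph{bottom} $v_i$.
While the bottom has a first child $u$ with $\alpha(u)\ge\alpha(v)/\Delta$, extend $\tau$ so that its bottom is $u$.
Define
\[
Y_\tau=Z_v\setminus\bigcup_{j<i}Z_{c_j},\qquad
m(\tau)=|A\cap Y_\tau|=\alpha(v)-\sum_{j<i}\alpha(v_j).
\]

\item \emph{Reserve.}
Give each segment $\tau$ a supply of $26\,m(\tau)$ \emph{tickets}, each naming a leaf of $A$ below the bottom of $\tau$.
No leaf may be named more than $650\Delta$ times in all.

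\item \emph{Locate.}
For each $z\in B$, consider the segments by increasing depth of top, and then by increasing index.
Whenever $z\in Y_\tau$, spend a ticket of $\tau$ and query $z$ against the leaf that it names.

\item \emph{Finish.}
Solve each bucket of $B$ by $\Split_{\Delta+1}$.
\end{enumerate}

Step~4 needs to decide whether $z\in Y_\tau$.
It maintains the following invariant: once $\tau$ has been considered, it is known which points of $\tau$ other than its top are ancestors of $z$.
If $z\notin Y_\tau$ there are none, and otherwise they are given by~\eqref{eq:anchor}.
Whether $z\in Y_\tau$ depends only on this information for the link into $v$, if there is one, and for the links $vv_j$ with $j<i$.
All of those belong to earlier segments.
Step~4 therefore finds every anchor, and an attempt that runs to completion is always correct.

\begin{lemma}\label{lem:attempt}
There is an absolute constant $C$ such that, if $\Delta\ge\max\{\lambda(T),\ell\}$, then with probability at least $1-1/n$ every step of the attempt can be carried out and its load is at most $C\Delta$.
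\end{lemma}
\begin{proof}
A binomial variable $\xi$ with mean $\bar\xi$ satisfies $\mathbb E e^{\xi}\le e^{2\bar\xi}$ and $\mathbb E e^{-\xi}\le e^{-\bar\xi/2}$.
By Markov's inequality and~\eqref{eq:ell}, with probability at least $1-4nJe^{-\Delta^2}\ge1-1/n$,
\begin{equation}\label{eq:sample}
\tfrac12\,2^{-j}N(v)-\Delta^2\le|B_j\cap Z_v|\le2\cdot2^{-j}N(v)+\Delta^2
\end{equation}
for all nodes $v$ and all $0\le j\le J$.
Assume this, and consider the stage with $A=B_j$.
Writing $p=2^{-j}$, it follows that
\begin{align}
|B\cap Z_v|&\le8\alpha(v)+9\Delta^2&&\text{for every node $v$,}\label{eq:B}\\
\alpha(v)/4\le pN(v)&\le4\alpha(v)&&\text{whenever $\alpha(v)\ge\Delta^3$.}\label{eq:A}
\end{align}

Since $\Delta\ge\lambda(T)$, the tree $T^*$ rooted at $r$ has a $\Delta$-admissible ordering of cost at most $\Delta$, and no node has more than $\Delta+1$ children.
Order the $v_i$ as the $c_i$ are ordered there.
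This does not increase the cost of any path, and by~\eqref{eq:A} it meets the condition of Step~1.
For whichever ordering is found in that step, the following will now be shown.
\begin{itemize}
\item[(a)] Each leaf lies in at most $7\Delta$ of the sets $Y_\tau$.
\item[(b)] $m(\tau)\le18\Delta\,\alpha(t)$, where $t$ is the bottom of $\tau$.
\item[(c)] $|B\cap Y_\tau|\le26\,m(\tau)$.
\end{itemize}

For (a), first suppose that three segments of index~1 have their first links on one downward path, with tops $u,u',u''$ in order of increasing depth.
The segment containing the link into $u'$ has its top at or below $u$, and it was not extended to the first child of $u'$.
As $u''$ is below that child,
\begin{equation}\label{eq:decay}
\alpha(u'')<\alpha(u)/\Delta .
\end{equation}

Now let $P$ be the path of vertices that are ancestors of a leaf $z$.
If $z\in Y_\tau$, then the top $v$ of $\tau$ is on $P$.
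If moreover $P$ continues from $v$ to $v_i$, then $\tau$ has index at most $i$.
The number of such $\tau$ with index at least~2 is thus at most the cost of $P$ extended by the last child, if any, of its last vertex.
This is at most $\Delta$.
Of those with index~1, at most $\Delta+1$ have a top at which $P$ ends or takes a child other than the first.
The rest have their first link on $P$, so by~\eqref{eq:decay} there are at most $2\log_\Delta n+2\le4\Delta+2$ of them.
The total is at most $6\Delta+3\le7\Delta$.

For (b), let $\tau$ have top $v$ and index $i$.
If $t\ne v_i$, then $m(\tau)\le\alpha(v)\le\Delta\alpha(t)$ by Step~2.
Suppose $t=v_i$.
At most $\Delta$ children of $v$ in $T^*$ are outside $K$, and each has $\alpha<\Delta^3\le\alpha(v_i)$.
With Step~1, this gives $m(\tau)\le(1+16\Delta+\Delta)\alpha(v_i)$.

For (c), note that $Y_\tau$ is a disjoint union of at most $\Delta+1$ sets $Z_c$, and $m(\tau)\ge\Delta^3$.
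By~\eqref{eq:B}, $|B\cap Y_\tau|\le8m(\tau)+9\Delta^2(\Delta+1)\le26m(\tau)$.

To carry out Step~3, issue tickets greedily, taking the segments by decreasing depth of bottom.
When $\tau$ is reached, with bottom $t$, every ticket already naming a leaf of $A_t$ belongs to a segment $\tau'$ whose bottom is strictly below $t$.
The link into $t$ belongs to $\tau$, so the top of $\tau'$ is at or below $t$, and $Y_{\tau'}\subseteq Z_t$.
By (a), the values $m(\tau')$ sum to at most $7\Delta\alpha(t)$.
By (b), these segments and $\tau$ together need at most $26(7+18)\Delta\alpha(t)=650\Delta|A_t|$ tickets, so there is room for those of $\tau$.

By (c), no segment runs out of tickets in Step~4, and by (a) that step has load at most $657\Delta$.
By~\eqref{eq:B}, a bucket has at most $(\Delta+1)(8\Delta^3+9\Delta^2)$ members, so Step~5 has load $O(\Delta)$ by Lemma~\ref{lem:split}.
The same holds for solving $B_J$, as $|B_J|\le2+\Delta^2$ by~\eqref{eq:sample}.
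Finally, each leaf belongs to $B_0$ and at most one other batch, so it takes part in at most three stages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Apply Lemma~\ref{lem:root}, and make independent attempts with $\Delta=\ell,2\ell,4\ell,\dots$ until one is completed.
Abandon an attempt if a step cannot be carried out or if its load is about to exceed $C\Delta$.
Once $\Delta\ge n$, query all remaining pairs instead.
By Lemma~\ref{lem:attempt}, with probability at least $1-1/n$ the algorithm stops by the first $\Delta\ge\lambda(T)$.
Summing a geometric series gives load $O(\lambda(T)+\ell)$.
The load never exceeds $n-1$, so the bound also holds in expectation.
\end{proof}

For bounded degree, this can be achieved without giving up Hein's advantage on unbalanced trees.

\begin{corollary}\label{cor:total}
For fixed $k$, there is a randomized algorithm that infers any tree of maximum degree at most $k$ with expected load $O(f(T)+\ell)$ and an expected total of $O(nf(T))$ queries.
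\end{corollary}
\begin{proof}
Write $f=f(T)$.
Start from $\Delta=4k\ell$, and use $\Split_k$ in place of $\Split_{\Delta+1}$.
In Step~1, use the ordering constructed in Lemma~\ref{lem:compare}, with $K$ and $\alpha$ in place of $T$ and $N$.
The complexity of $K$ is at most $f$, so this ordering qualifies once $\Delta\ge f+2k\ell$.
For such $\Delta$, the proof of Lemma~\ref{lem:attempt} applies, with $C$ depending on $k$.
This gives the bound on the load, which implies the bound on the total if $f\ge2k\ell$.

Otherwise the first attempt succeeds with probability at least $1-1/n$, and its failure adds at most $n$ to the expected total.
Finding the root takes $O(n)$ queries, and the calls to $\Split_k$ take $O(nf)$.
It remains to show that $\sum_\tau m(\tau)=O(f|A|)$ in each stage.

Let $W=\sum_v(\alpha(v)-\alpha(v_1))$, summed over the vertices that have children.
Moving the small children to the end does not decrease $\alpha(v_1)$, so $W$ is at most its value for the least-cost ordering.
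In that ordering a leaf of $A$ is counted at most $f$ times before its last ancestor vertex, so $W\le(f+1)|A|$.

Segments of index at least~2 contribute at most $kW$.
By~\eqref{eq:decay}, the segments of index~1 on a maximal path of first children starting at $u$ contribute at most $4\alpha(u)$.
Each such $u$ is either $r$ or a child other than the first, so these sum to at most $4(|A|+W)$.
\end{proof}

\section{Lower bounds on the load}
\subsection{Results for every shape}
\begin{theorem}\label{thm:lower}
Every shape $T$ has a weighting with the following property.
For any randomized algorithm that is correct for the maximum degree of $T$, there is a labelling under which some leaf has expected load $\Omega(\lambda(T)+\ell)$.
Consequently $R(T)=\Theta(\lambda(T)+\ell)$.
\end{theorem}

Root $T$ at a node $r$ attaining $\lambda(T)$.
Give the edge from $v$ to a child $u$ the weight $N(v)-N(u)$, so that $d(a,b)=2(N(a\wedge b)-1)$.
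Fix the algorithm and label the leaves uniformly at random, as in the random-order form of instance optimality~\cite{abc}.

In what follows, a leaf means a position in $T$, whichever label it receives.
Let $\mu(a,b)$ be the probability that $ab$ is queried, with $\mu(a,a)=0$, and put
\[
\mu(a,S)=\sum_{c\in S}\mu(a,c),\qquad L=\max_a\mu(a,Z).
\]
Under some labelling, some leaf has expected load at least $L$, so it suffices to bound $L$.
By the symmetry of $\mu$, every set $S$ of leaves satisfies
\begin{equation}\label{eq:capacity}
\sum_{b\in Z}\mu(b,S)\le L|S| .
\end{equation}
Both terms of the bound come from combining this with the next lemma, an exchange argument in the style of the relational adversary method~\cite{aaronson}.

\begin{lemma}\label{lem:swap}
Let $u$ and $u'$ be distinct children of a node, and let $a\in Z_u$ and $b\in Z_{u'}$.
If $S\cup S'\supseteq Z_u\cup Z_{u'}$ and $a\in S'$, then $\mu(a,S)+\mu(b,S')\ge1/2$.
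\end{lemma}
\begin{proof}
Let $D=(Z_u\cup Z_{u'})\setminus\{a,b\}$.
Call a query \emph{critical} if it is $ab$, or is $ac$ or $bc$ with $c\in D$.
Exchanging the labels of $a$ and $b$ preserves the set of critical pairs of labels, and the answers for all other pairs.
If $D\neq\emptyset$, the exchange alters some distance, so every run makes a critical query.
If $D=\emptyset$, the same follows from Lemma~\ref{lem:cherry}.

With the random choices of the algorithm fixed, the runs before and after the exchange agree up to and including the choice of the first critical pair of labels.
If that query is $ac$ in one run, it is $bc$ in the other.
The exchange preserves the uniform distribution on labellings, so $ac$ and $bc$ are equally likely to be the first critical query.
Hence
\[
1\le\mu(a,b)+2\sum_{c\in D}\min\{\mu(a,c),\mu(b,c)\}\le2\mu(a,S)+2\mu(b,S').\qedhere
\]
\end{proof}

The next lemma extracts an admissible ordering from the behaviour of an arbitrary algorithm.

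\begin{lemma}\label{lem:lambda}
No node has more than $8L+1$ children, and $\lambda(T)\le\lceil12L\rceil$.
\end{lemma}
\begin{proof}
Let $\phi(u)=\max_{a\in Z_u}\mu(a,Z_u)$, attained at the leaf $a_u$, so that $\phi(r)=L$.
Fix a node $v$ with $q$ children.
For distinct children $u,u'$, write $u\to u'$ if $\mu(a_u,Z_{u'})\ge1/4$, and let $o(u)$ be the number of $u'$ with $u\to u'$.
Since $\phi(v)\ge\mu(a_u,Z_v)$,
\begin{equation}\label{eq:out}
o(u)\le4(\phi(v)-\phi(u)).
\end{equation}

If $u\not\to u'$, then Lemma~\ref{lem:swap} with $S=Z_{u'}$ and $S'=Z_u$ shows that $\mu(b,Z_u)>1/4$ for \emph{every} $b\in Z_{u'}$.
By~\eqref{eq:capacity}, it follows that
\begin{equation}\label{eq:non}
\sum_{u'\neq u,\ u\not\to u'}N(u')\le4L\,N(u).
\end{equation}
Taking $b=a_{u'}$ shows also that $u\not\to u'$ implies $u'\to u$.
Any $j$ children therefore include one with $o\ge(j-1)/2$.
Thus at most $2t+1$ children have $o\le t$, and~\eqref{eq:out} gives $q\le8L+1$.

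Let $\rho(u)\in\{1,\dots,q\}$ be the rank of $u$ when the children are sorted by non-increasing $N$.
Order the children by non-decreasing value of
\[
\min\{o(u),\ \rho(u)-\tfrac12\}.
\]
A child $u'$ that precedes $u$ has $o(u')\le o(u)$ or $\rho(u')\le o(u)$, so at most $3o(u)$ children precede $u$.
Do this at every node.
Summing~\eqref{eq:out} along a path shows that the ordering has cost at most $12L$.

It remains to check admissibility.
If $\rho(u)\le o(u)$, every child of smaller rank precedes $u$, so the later children have at most $(q-1)N(u)\le8LN(u)$ leaves.
If $\rho(u)>o(u)$, the $o(u)$ largest siblings of $u$ all precede it.
Together they have at least as many leaves as the $o(u)$ siblings $u'$ with $u\to u'$.
By~\eqref{eq:non}, the later children then have at most $4LN(u)$ leaves.
\end{proof}

\begin{lemma}\label{lem:log}
$n\le(8L+1)^{8L+1}$.
\end{lemma}
\begin{proof}
Suppose that $x$ is an ancestor of $y$ with $N(x)\ge(4L+1)N(y)$, and let $a\in Z_y$.
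By~\eqref{eq:capacity}, some $b\in Z_x\setminus Z_y$ has $\mu(b,Z_y)\le1/4$.
Lemma~\ref{lem:swap}, applied at $a\wedge b$ with $S=Z_x\setminus Z_y$ and $S'=Z_y$, gives
\begin{equation}\label{eq:shell}
\mu(a,Z_x\setminus Z_y)\ge1/4 .
\end{equation}

Let $a$ be the leaf reached from $r$ by always taking a child with the most leaves.
By Lemma~\ref{lem:lambda}, $N$ changes by a factor of at most $8L+1$ at each step.
Put $y_0=a$, and let $y_{j+1}$ be the lowest ancestor of $y_j$ with $N(y_{j+1})\ge(4L+1)N(y_j)$, for as long as one exists.
Then $N(y_{j+1})\le(8L+1)^2N(y_j)$.
If the last node chosen is $y_t$, then $n<(4L+1)N(y_t)\le(8L+1)^{2t+1}$.
The sets $Z_{y_{j+1}}\setminus Z_{y_j}$ are disjoint, so~\eqref{eq:shell} gives $t\le4L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:log} gives $L=\Omega(\ell)$, and then Lemma~\ref{lem:lambda} gives $L=\Omega(\lambda(T))$.
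The matching upper bound on $R(T)$ is Theorem~\ref{thm:rand}.
\end{proof}

\subsection{Special cases}
In~\cite{gardiner}, a \emph{$g$-beanstalk} is a rooted binary tree in which, whenever the larger child of a node has $x$ leaves below it, the smaller has at most $g(x)$.
Here $g\ge1$, so the caterpillar is a $g$-beanstalk for every $g$.

\begin{corollary}
The following hold.
\begin{enumerate}
\item For $3\le k\le n$, the optimal worst-case load on trees of maximum degree at most $k$ is $\Theta(k\log_k n)$, with or without randomization.
\item For fixed $k$, every shape of maximum degree at most $k$ has $R(T)=\Theta(f(T)+\ell)$.
\item If $g(x)=x^\gamma$ for a fixed $\gamma\in(0,1)$, the unrooted shape of every $g$-beanstalk has $R(T)=\Theta(\ell)$.
\item For infinitely many $n$, there is a shape with $f(T)=O(\ell)$ and $R(T)=\Omega(\ell^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
\begin{enumerate}
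\item Take the complete $(k-1)$-ary tree of height $j=\lfloor\log_{k-1}(n-1)\rfloor\ge1$, and attach the remaining leaves to its root in one binary subtree.
This has $f\ge j(k-2)=\Omega(k\log_k n)$.
Now apply Theorems~\ref{thm:det} and~\ref{thm:lower}.

\item Combine Theorem~\ref{thm:lower} with Lemma~\ref{lem:compare}.

\item Such a beanstalk has complexity at most $\log_{1/\gamma}\log n+1$ by~\cite{gardiner}, so part~2 applies.

\item Let $q\ge3$ and let $U_0$ be a single leaf.
Form $U_{j+1}$ by joining a new root to $U_j$ and to $q$ rooted caterpillars, each with $q^3$ times as many leaves as $U_j$.
Then $T=U_q$ has $n=(1+q^4)^q$, so $\ell=\Theta(q)$.
Listing each $U_j$ first shows that $f(T)\le q+2$.
If $\Delta<q^3$, a $\Delta$-admissible ordering must list each $U_j$ last, and so has cost at least $q^2$.
Hence $\lambda(T)\ge q^2$.\qedhere
\end{enumerate}
\end{proof}

Finally, Theorem~\ref{thm:rand} cannot be made deterministic.
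The proof adapts the adversary for finding a minimum in~\cite{fragile} to an oracle that returns numerical values.

\begin{theorem}\label{thm:caterpillar}
Every deterministic algorithm that is correct for degree 3 has load at least $\log n$ on some caterpillar.
Hence, for every $g$, the optimal deterministic worst-case load on $g$-beanstalks is $\Theta(\log n)$.
\end{theorem}
\begin{proof}
The distances $d(a_i,a_j)=2\max\{i,j\}$ for $i\neq j$ define a caterpillar in which $a_1$ and $a_2$ have a common neighbour.
The adversary assigns the indices $n,n-1,\dots$ to labels in that order.
Initially every label is unassigned and holds one token.
When two unassigned labels are queried, one with no more tokens than the other receives the next index, and passes its tokens to the other.
Each query is answered with twice the largest index assigned to either of its labels.
This is consistent with every way of assigning the remaining indices.

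No two unassigned labels have been queried together.
If two remained at the end, they could be made $a_1$ and $a_2$, contradicting Lemma~\ref{lem:cherry}.
So one label ends with all $n$ tokens, and each query involving it at most doubled its number of tokens.
The matching upper bound is Theorem~\ref{thm:det}.
\end{proof}

\section{Conclusion}
This paper has shown that a tree of degree $k$ can be inferred with no leaf taking part in more than $O(k\log_k n)$ queries, and that the optimal expected load for a given shape is $\Theta(\lambda(T)+\log n/\log\log n)$.
This gives Hein's complexity a meaning that does not depend on his algorithm.
Up to a constant factor, it is a lower bound on the load for every shape, and for bounded degree it is the optimal load whenever it exceeds $\log n/\log\log n$.

The optimal deterministic load of an individual shape remains open.
For binary trees it lies between $\Omega(f(T)+\log n/\log\log n)$ and $O(\log n)$, and the caterpillar attains the upper end.
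No attempt has been made to optimize the running time or the constants, and those of Lemma~\ref{lem:root} are very large.
It would be useful to know whether that lemma and Theorem~\ref{thm:det} can be proved without expanders.

\end{document}
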